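# A SQUARE-ROOT LAW FOR OUTLIER SLICES IN LOW-TUBAL-RANK TENSOR COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A partially observed tensor may contain lateral slices forged by an adversary. This paper determines how much harm they can do to the remaining slices. Let the inliers have tubal rank $r$ and be sampled at rate $p$, and let $b$ outlier slices be chosen after the sample has been seen. Then, in the worst case and up to logarithmic factors, the number of slices that cannot be recovered is

$$r/p+\sqrt{rb/p}.$$

A deterministic polynomial-time estimator recovers everything outside this many slices, to any precision if there is no noise. No estimator can do better. Nothing is assumed about incoherence, spikiness or conditioning, and the outliers may far outnumber the inliers. The same law holds for $s$ gross entrywise errors, with $s$ in place of $b$.

**Index Terms**— robust tensor completion, tubal rank, sample outliers, exact recovery, minimax lower bound

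## 1. INTRODUCTION

A data tensor is often a collection of incomplete samples, one in each lateral slice. Some samples may be outliers, and in collaborative filtering they may be forged on purpose. Wang, Song, Wu, Lai and Jin [1] studied this problem for low-tubal-rank tensors, following the matrix theory of [2]. Their error bound counts the corrupted positions in the loss, and so contains a term proportional to the corruption ratio. It also stays positive when the noise vanishes. This leaves a basic question open: how well can the *uncorrupted* slices be recovered?

Exact recovery from corrupted data has mostly been studied under incoherence [3–5]. For incomplete matrices, Chen, Xu, Caramanis and Sanghavi [3] tolerate a fraction of outlier columns that is smaller than the sampling rate. An adversarial majority can be handled in crowdsourcing models, with approximate guarantees [6]. Without outliers, Kelner, Li, Liu, Sidford and Tian [7] showed that incoherence is unnecessary if a few rows and columns may be given up. We adopt their criterion and ask how many slices must be given up when outliers are present.

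The answer grows as the square root of the number of outliers. For the upper bound, we relax the rank-plus-sparsity problem of [1] by logarithms and learn a weight for each horizontal and lateral slice. The relaxation is nonconvex, but each of its approximate stationary points is accurate. For the lower bound, we build rival groups of samples in which every two groups share some members, and every group is equally likely to be the true one.

## 2. PRELIMINARIES

### 2.1. Notations

Data tensors lie in $\mathbb R^{d_1\times d_2\times d_3}$. Horizontal slices are called *rows*, lateral slices are called *columns*, and *slice* means either. Put $D=d_1d_2d_3$, $\tilde d=(d_1+d_2)d_3$ and $\ell=\log\tilde d$, and assume $\tilde d\ge3$. The letters $C,c$ and the sign $\lesssim$ refer to absolute constants. Table 1 lists further notation.

Table 1: List of notations

| Notation | Description |
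|---|---|
| $F_e$, $e=(i,j,t)$ | an entry of $F$ |
| $\mathbf 1_e$ | the standard basis tensor at $e$ |
| $\mathcal P_\Omega$ | restriction to the positions in $\Omega$ |
| $\Pi_I$ | coordinate projector onto the slices in $I$ |
| $D_w$ | diagonal tensor multiplying slice $i$ by $w_i$ |
| $\mathrm{Id}$ | identity tensor |

### 2.2. T-SVD and Leverage

We identify a tensor $F$ with the block circulant matrix whose $((i,t),(j,t'))$ entry is $F_{i,j,t-t'}$, the last index taken modulo $d_3$. The t-product and tensor transpose then become the matrix product and transpose [8]. Tensors are exactly the matrices that commute with the cyclic shift. Hence spectral functions of tensors are tensors, and so are orthogonal projectors onto shift-invariant subspaces.

**Definition 1 (Norms and average rank [9])** Let $\operatorname{Tr}=\operatorname{tr}/d_3$ and $|F|=(F^\top F)^{1/2}$. The tubal nuclear norm is $\|F\|_*=\operatorname{Tr}|F|$, the spectral norm is $\|F\|$, and the average rank is $\operatorname{rk}F=\operatorname{rank}(F)/d_3$.

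The average rank is at most the tubal rank. The entrywise inner product is $\langle F,S\rangle=\operatorname{Tr}(F^\top S)$, and the usual Hölder inequalities hold. For $Z\succeq0$ write $Z[I]=\operatorname{Tr}(\Pi_IZ)$. Every diagonal entry of $Z$ in block $i$ equals $Z[i]$, so

$$(AB^\top)_{ijt}^2\le(AA^\top)[i]\cdot(BB^\top)[j].\tag{1}$$

**Definition 2 (Leverage)** The leverages of $F$ are the numbers $U[i]$ and $V[j]$, where $U$ and $V$ project onto the ranges of $F$ and $F^\top$. We also put $\Lambda(F)=F(\mathrm{Id}+F^\top F)^{-1}F^\top$.

**Definition 3 (Factorization cost)** With the infimum over tensor factorizations $F=AB^\top$, let

$$\chi(F)=\inf\Big\{\|B\|_F^2\max_i(AA^\top)[i]+\|A\|_F^2\max_j(BB^\top)[j]\Big\}.$$

The following lemmas are proved in Section 5.

**Lemma 1** *Let $I$ be a set of rows of $F$. Then $\Lambda(F)[I]$ does not increase when these rows are multiplied by factors in $[0,1]$. It grows by a factor of at most $w^2$ when they are all multiplied by $w\ge1$. When they are multiplied by $\exp(t)$, the derivative of $\frac12\operatorname{Tr}\log(\mathrm{Id}+F^\top F)$ in $t$ is $\Lambda(F)[I]$.*

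**Lemma 2** *Let the tensor $U$ be an orthogonal projector with $n$ rows, let $\omega>0$, and let $x_1,\dots,x_n\ge0$. There are $w\in[0,1]^n$ and a set $I\supseteq\{i:w_i<1\}$ such that all row leverages of $D_wU$ are at most $\omega$, all $w_i^2x_i\le1$, and*

$$|I|\le U[I]/\omega+\textstyle\sum_iw_i^2x_i.$$

**Lemma 3** *Let $\Omega_0$ contain each position independently with probability $p$. With probability at least $1-1/\tilde d$, the following holds for all $\omega>0$, all $S$, and all $F$ whose leverages are at most $\omega$:*

$$\|F-S\|_F^2\le\frac8p\|\mathcal P_{\Omega_0}(F-S)\|_F^2+\frac{C\ell^5}p\big(\omega\|F\|_F^2+\chi(S)\big).$$

Lemma 2 refines the coherence-reducing weights of [10]. Lemma 3 is related to the max-norm bounds of [11]. Its proof uses matrix multiplicative weights as in [12], and the known device of turning a mistake bound into a covering bound [13].

## 3. ROBUST TENSOR COMPLETION

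### 3.1. The Observation Model

Draw $\Omega_0$ as in Lemma 3. The estimator receives a set $\Omega$ and a tensor $Y$ supported on $\Omega$.

**Assumption 1** *The following objects are unknown, and may all be chosen after $\Omega_0$ is seen.*

(I) There is a set $H$ of *inlier* columns with $|H^c|\le b$. The signal $L^*$ is supported on $H$ and has $\operatorname{rk}L^*\le r$, where $r\ge1/d_3$.

(II) The part $\Omega_H$ of $\Omega$ in the inlier columns contains every position of $\Omega_0$ in those columns.

(III) There are a noise tensor $\Xi$ supported on $\Omega_H$ and a set $\Theta\subseteq\Omega_H$ with $|\Theta|\le s$ such that

$$Y_e=L^*_e+\Xi_e\qquad\text{for }e\in\Gamma:=\Omega_H\setminus\Theta.$$

The values on $\Theta$ are arbitrary. In the outlier columns, both the observed positions and the values are arbitrary. The cases $s=0$ and $b=0$ correspond to the slice sparse and element sparse settings of [1].

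### 3.2. Problem Formulation

Fix a target number $k>0$ of lost slices and a target accuracy $\varepsilon>0$. With a large absolute constant $a$, put

$$\tau=r/k,\qquad\kappa=a\tau(1+b/k),\qquad h=a\sqrt{\kappa\tau},\qquad\lambda=\varepsilon/\sqrt r.$$

Let $f(y)=y^2/(2p)$ for $|y|\le h$, and $f(y)=(h^2/p)\big(\frac12+\log(|y|/h)\big)$ otherwise. Then $f'$ is $(1/p)$-Lipschitz, $|f'|\le h/p$, and

$$\varphi(y):=yf'(y)=\min(y^2,h^2)/p.$$

Given weights $u\in(0,1]^{d_1}$ and $v\in(0,1]^{d_2}$, write $\bar F=D_uFD_v/\lambda$. Our objective is

$$\Phi(X,u,v)=\sum_{e\in\Omega}f(\bar Y_e-X_e)+\operatorname{Tr}\log(\mathrm{Id}+|X|)-\kappa\sum_i\log u_i-\tau\sum_j\log v_j,$$

and the estimate is $\hat L=\lambda D_u^{-1}XD_v^{-1}$. The four terms stand for the number of gross errors, the rank, and the numbers of discarded rows and columns. The rank surrogate comes from [14]. Rescaling samples to equalize their leverage is an established idea in robust subspace recovery [15].

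Associate with $(X,u,v)$ the tensors

$$P=|X^\top|(\mathrm{Id}+|X^\top|)^{-1},\qquad Q=|X|(\mathrm{Id}+|X|)^{-1},\qquad K=X(\mathrm{Id}+|X|)^{-1},$$

and $G=\mathcal P_\Omega f'(\bar Y-X)$, with $f'$ applied entrywise. The *load* of row $i$ is $P[i]$ plus the sum of $\varphi(\bar Y_e-X_e)$ over its observed positions. The load of column $j$ is defined in the same way with $Q[j]$.

**Definition 4 (Balanced point)** A point $(X,u,v)$ is balanced if both of the following hold.

(B1) Some tensor $G^*$ satisfies $\|G^*\|\le1$, $G^{*\top}X=Q$ and $\|G-G^*\|_F^2\le r$.

(B2) Every row has load at most $8\kappa$, and at least $\kappa/8$ if its weight is below 1. The same holds for columns, with $\tau$ in place of $\kappa$.

**Algorithm 1.** Let $t_0\ge0$ be the least integer with $4^{t_0}\ge k\|Y\|_F^2/(p\varepsilon^2)$. Start from $X=0$, $u_i=1$, $v_j=2^{-t_0}$, and repeat:

1. Replace $X$ by the result of soft-thresholding the singular values of $X+pG+pK$ at level $p$. Let $\delta$ be the Frobenius norm of the change.
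2. If some slice violates (B2), pick one. Multiply its weight and the same slice of $X$ by $1/2$ if the load is too high, and by $2$ if it is too low.
3. Stop if $\delta\le p\sqrt r/3$ and step 2 found no violation.

A round needs at most two t-SVDs, which we treat as exact.

## 4. STATISTICAL PERFORMANCE

**Theorem 1 (Upper bound on the number of lost slices)** *There are absolute constants $a,C_0,C$ such that, with probability at least $1-1/\tilde d$ over $\Omega_0$, the following holds for all data obeying Assumption 1. Suppose that*

$$pk\ge C_0\,r\,(1+b/k)(\ell^5+s/k),\tag{2}$$

$$\varepsilon\ge\max\big\{8\sqrt{k/p}\,\|\Xi\|,\ k\|\Xi\|_\infty/\sqrt r\big\}.\tag{3}$$

*Then for every balanced point there are $I\subseteq[d_1]$ and $J\subseteq H$ with*

$$|I^c|+|H\setminus J|\le Ck,\qquad\|\Pi_I(\hat L-L^*)\Pi_J\|_F\le C\varepsilon.$$

*Algorithm 1 reaches a balanced point within $C(1+1/r)\,d_2(1+t_0)$ rounds.*

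Condition (2) is met by

$$k=C\Big(\frac{r\ell^5}p+\sqrt{\frac{r(b\ell^5+s)}p}+\Big(\frac{rbs}p\Big)^{1/3}\Big).\tag{4}$$

The last term vanishes in each of the two settings of [1].

**Corollary 1 (Error on the inliers)** *Let $H$ be fixed in advance, $d_1=|H|=d$, $b=\gamma d$, $s=0$ and $\|L^*\|_\infty\le\alpha$. Let the inliers be observed exactly on $\Omega_0$, with i.i.d. $\mathcal N(0,\sigma^2)$ noise, and put $N=pd^2d_3$. With suitable $k$ and $\varepsilon$, the estimate clipped to $[-\alpha,\alpha]$ satisfies, with probability at least $1-C/\tilde d$,*

$$\frac{\|(\hat L-L^*)\Pi_H\|_F^2}{d^2d_3}\lesssim(\sigma\vee\alpha)^2\ell^6\Big(\frac{rdd_3}N+\sqrt{\gamma\,\frac{rdd_3}N}\Big).\tag{5}$$

**Remark 1 (Connection with previous works)**

(I) The bounds of [1, 2], stated for sampling with replacement, contain a term $\alpha^2\gamma$ that no sample size reduces. On the inliers, (5) tends to zero for every fixed $\gamma$ as $N/(rdd_3)$ outgrows a power of $\ell$.

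(II) For $\mu$-incoherent matrices, [3] recovers all inliers when $\gamma\lesssim p/((\mu r)^{3/2}\ell^3)$ and the outliers are independent of the sampling pattern. Theorem 1 gives up some slices but needs neither incoherence nor independence. With $d_1=|H|=d$ and $s=0$, it loses a vanishing fraction of slices whenever $1+\gamma\ll pd/(r\ell^5)$.

(III) For $d\times d$ matrices with $b=s=0$, the algorithm of [7] completes 99% of the rows and columns from $\tilde O(d^{1+o(1)}r)$ samples. Theorem 1 needs $O(dr\ell^5)$ samples at any accuracy, and one pattern serves all matrices. The algorithm of [7] is faster.

**Remark 2 (Exact recovery)** If $\Xi=0$, every $\varepsilon>0$ is allowed. The sample size does not depend on $\varepsilon$, and the number of rounds grows as $\log(1/\varepsilon)$. For integer $L^*$, rounding therefore recovers $\Pi_IL^*\Pi_J$ exactly. The algorithm does not identify all of the lost slices.

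We now show that the square root cannot be improved.

**Theorem 2 (Minimax lower bounds)** *Let $r\ge1$ and $b,s\ge0$ be integers, and let $\alpha>0$, $p\le1/2$ and $n:=\min(d_1,d_2-b)\ge r/p$. Put*

$$k_*=\min\big\{n,\ r/p+\sqrt{r(b+s)/p}\big\}.$$

*There is a random instance of Assumption 1 in which $\Xi=0$, the inliers are observed exactly on $\Omega_0$, the pair $(H,L^*)$ is independent of $\Omega_0$, and $L^*$ has tubal rank at most $r$ and entries in $[-\alpha,\alpha]$, with the following property.*

*For every estimator, with probability at least $1/7$, the inlier entries whose error is at least $\alpha$ cannot be covered by fewer than $ck_*$ slices. If $s=0$, then on the same event $\|(\hat L-L^*)\Pi_H\|_F^2\ge c\alpha^2k_*d_1d_3$.*

Thus (4) is optimal up to a power of $\ell$ in both settings of [1]. When $b=0$ and $s\ge r\ell^{10}/p$, it is optimal up to a constant. An estimator can add noise to its own data, so (5) is also minimax optimal up to a power of $\ell$ for all $\sigma\le\alpha$. These statements apply in the range of Theorem 2, as long as $k_*<n$.

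## 5. PROOFS

### 5.1. Proofs of Lemmas 1 and 2

For Lemma 1, put $R=\mathrm{Id}+F^\top\Pi_{I^c}F$ and $M=R^{-1/2}F^\top\Pi_IFR^{-1/2}$. Then $\Lambda(F)[I]=\operatorname{Tr}\big(M(\mathrm{Id}+M)^{-1}\big)$. Shrinking the rows in $I$ decreases $M$ in the semidefinite order, and multiplying them by $w$ replaces $M$ by $w^2M$. This gives the first two claims. The third follows by differentiation.

For Lemma 2, fix $t>0$ and minimize

$$\frac1{2\omega}\operatorname{Tr}\log(\mathrm{Id}+t^2UD_w^2U)+\frac12\sum_iw_i^2x_i-\sum_i\log w_i$$

over $(0,1]^n$. The minimum is attained. By Lemma 1, a minimizer satisfies

$$\Lambda(tD_wU)[i]/\omega+w_i^2x_i\le1,$$

with equality on $I=\{i:w_i<1\}$. Sum over $I$ and use $\Lambda(tD_wU)[I]\le\Lambda(tU)[I]\le U[I]$. This gives the bound on $|I|$.

Now let $t\to\infty$ along a sequence on which $I$ is constant and $w$ converges. For $t'\le t$ we have $\Lambda(t'D_wU)\preceq\Lambda(tD_wU)$. So the limit $w$ satisfies $\Lambda(t'D_wU)[i]\le\omega$ for every $t'$. As $t'\to\infty$, this tensor tends to the projector onto the range of $D_wU$. The other conclusions pass to the limit. ∎

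### 5.2. Proof of Lemma 3

**Step 1: short descriptions.** We construct finite families $\mathcal D_T$, for integers $T\ge0$, with $|\mathcal D_T|\le\tilde d^{3T}$. They have the property that every tensor $E$ is within entrywise distance 1 of a member of $\mathcal D_T$ for $T=\lfloor32\ell\chi(E)\rfloor$.

For $e=(i,j,t)$ let

$$\Delta_e=\begin{pmatrix}0&\mathbf 1_e\\\mathbf 1_e^\top&0\end{pmatrix},\qquad\text{so that}\quad\Delta_e^2=\Pi_{\{i,\,d_1+j\}}.$$

A *run* with integer parameter $\theta\ge1$ starts from $W=\theta\,\mathrm{Id}/(d_1+d_2)$ and makes updates of the form

$$W\leftarrow\exp\big(\log W+\log(\mathrm{Id}\pm\eta\Delta_e)\big),\qquad\eta=1/(2\theta).$$

Its output $\hat E$ is the upper right block of $W$. Put $\mathcal D_0=\{0\}$. For $T\ge1$, let $\mathcal D_T$ consist of the outputs of runs with $\theta\le T$ and at most $T$ updates. Then $0\in\mathcal D_T$ and $|\mathcal D_T|\le T(2D+1)^T\le\tilde d^{3T}$.

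By (1), $\|E\|_\infty^2\le\chi(E)$. For $E\ne0$, choose $E=AB^\top$ of cost at most $2\chi(E)$. Rescale $A$ and $B$ reciprocally so that both maxima in Definition 3 equal one number $\theta_0$. For $Z=\binom AB\binom AB^\top$, the cost is then $\theta_0\operatorname{Tr}Z$, and $\operatorname{Tr}Z\ge\theta_0$.

If $\theta_0\le1$, take $\hat E=0$. Otherwise let $\theta=\lceil\theta_0\rceil\le2\theta_0$. As long as some position has $|E_e-\hat E_e|>1$, update there with the sign of $E_e-\hat E_e$.

Consider the relative entropy $\operatorname{Tr}(Z\log Z-Z\log W-Z+W)$, which is nonnegative by Klein's inequality. Since $\|Z\|\le\tilde d\theta$, its initial value is at most $2\ell\operatorname{Tr}Z+\theta\le4\ell\operatorname{Tr}Z$. We have $\log(\mathrm{Id}\pm\eta\Delta_e)\succeq\pm\eta\Delta_e-\eta^2\Delta_e^2$. By the Golden–Thompson inequality, an update increases $\operatorname{Tr}W$ by at most $\pm2\eta\hat E_e$. So each update lowers the entropy by at least

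$$2\eta|E_e-\hat E_e|-2\eta^2\theta\ge1/(2\theta).$$

The number of updates, and also $\theta$, is therefore at most $8\ell\theta\operatorname{Tr}Z\le32\ell\chi(E)$.

**Step 2: the random event.** For $T\ge1$, consider sums $\hat E$ of members of $\mathcal D_{T_1},\mathcal D_{T_2},\dots$ with $\sum_\nu T_\nu=T$. There are at most $2^T\tilde d^{3T}$ such sums. They give at most $\tilde d^{6T}$ sets of the form $\Psi=\{e:|\hat E_e|\ge y\}$.

For a fixed set, $\mathbb E\exp(-|\Psi\cap\Omega_0|)\le\exp(-p|\Psi|/2)$. By Markov's inequality and a union bound,

$$p|\Psi|/2\le|\Psi\cap\Omega_0|+8T\ell\tag{6}$$

holds for all these sets and all $T$, except with probability $\sum_{T\ge1}\tilde d^{-2T}\le1/\tilde d$. Assume (6) from now on.

**Step 3: singular value bands.** For $1\le\nu\le\lceil\ell/2\rceil$, let $F_\nu$ be the part of $F$ with singular values in $(3^{-\nu}\|F\|,3^{1-\nu}\|F\|]$. Let $F_0$ be the remainder. The polar decomposition factors each part with $AA^\top=|F_\nu^\top|$ and $BB^\top=|F_\nu|$. Hence $\chi(F_\nu)\le2\omega\|F_\nu\|\|F_\nu\|_*$.

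For $\nu\ge1$ we have $\|F_\nu\|\|F_\nu\|_*\le3\|F_\nu\|_F^2$. For the remainder, $\|F_0\|\|F_0\|_*\le d_1\|F\|^2/\tilde d\le\|F\|_F^2$. So $E=F-S$ is a sum of $q\le4\ell$ tensors whose costs add up to

$$x\le8\omega\|F\|_F^2+\chi(S).$$

If $x=0$ there is nothing to prove.

**Step 4: level sets.** Fix $y>0$ and apply Step 1 to each summand of $4qE/y$. We obtain a sum $\hat E$ within entrywise distance $q$ of $4qE/y$, with $T\lesssim\ell^3x/y^2$. Thus

$$\{e:|E_e|\ge y\}\subseteq\{e:|\hat E_e|\ge3q\}\subseteq\{e:|E_e|\ge y/2\}.$$

The middle set is empty if $T=0$, and otherwise obeys (6). Hence

$$\#\{e:|E_e|\ge y\}\le\frac2p\#\{e\in\Omega_0:|E_e|\ge y/2\}+\frac{C\ell^4x}{py^2}.$$

Multiply by $2y$ and integrate from $\sqrt{x/D}$ to $\sqrt{qx}$, which bounds $\|E\|_\infty$. Smaller values of $y$ contribute at most $x$ to $\|E\|_F^2$. Since $\log(qD)\lesssim\ell$, the lemma follows. ∎

### 5.3. Proof of Theorem 1: Reaching a Balanced Point

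We use standard facts on functions of singular values [16]. The function $\|X\|_*-\operatorname{Tr}\log(\mathrm{Id}+|X|)$ is convex with gradient $K$. The map $X\mapsto K$ is 1-Lipschitz in Frobenius norm, since it applies $y/(1+|y|)$ to the symmetric dilation of $X$.

**Thresholding.** For fixed weights, $\Phi(X')$ is at most

$$\Phi(X)+\|X'\|_*-\|X\|_*-\langle G+K,X'-X\rangle+\|X'-X\|_F^2/(2p).$$

This function of $X'$ is $(1/p)$-strongly convex, and step 1 moves to its minimizer $X^+$. So $\Phi$ falls by at least $\delta^2/(2p)$.

Let $X^+=U\Sigma V^\top$ be a compact SVD, and let $G^+,K^+,Q^+$ belong to $X^+$. Soft-thresholding gives

$$(X+pG+pK-X^+)/p=UV^\top+W,\qquad U^\top W=0,\quad WV=0,\quad\|W\|\le1.$$

Subtract $K^+$ to get $G^*=U(\mathrm{Id}+\Sigma)^{-1}V^\top+W$. Then $\|G^*\|\le1$ and $G^{*\top}X^+=Q^+$. The Lipschitz bounds give $\|G^+-G^*\|_F\le3\delta/p$. Hence the algorithm can stop only at a balanced point.

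**Rescaling.** With $d\mu(y)=2\,dy/(\pi(1+y^2))$ on $(0,\infty)$,

$$\log(1+\sigma)=\int\tfrac12\log(1+\sigma^2/y^2)\,d\mu(y),\qquad P=\int\Lambda(X/y)\,d\mu(y).$$

Multiply $u_i$ and row $i$ of $X$ by $\exp(t)$. By Lemma 1, $d\Phi/dt$ equals the current load of that row minus $\kappa$. By Lemma 1 and the form of $\varphi$, the load is nondecreasing in $t$, and doubling the weight multiplies it by at most 4.

The load therefore stays above $2\kappa$ during a halving, and below $\kappa/2$ during a doubling. Either move lowers $\Phi$ by at least $\kappa/3$. A column move likewise lowers it by at least $\tau/3$. The weights are powers of 2, so they never exceed 1.

Initially $\Phi\le\tau(1+d_2t_0)$, and always $\Phi\ge0$. Every round except the last lowers $\Phi$ by at least $\min(pr/18,\tau/3)$. By (2), $\tau/(pr)=1/(pk)\le1/r$. This proves the bound on the number of rounds.

### 5.4. Proof of Theorem 1: Accuracy of Balanced Points

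Work on the event of Lemma 3. The implied constants below do not depend on $a$ or $C_0$. We choose $a$ large first, and then $C_0$ much larger than $a^3$. By (2),

$$\kappa\ell^5/p\le a/C_0\le1,\qquad sh^2/p\le r.\tag{7}$$

By (3), $\|\bar\Xi\|^2\le p\tau/64$ and $\|\bar\Xi\|_\infty\le\tau\le h/2$. Each slice of $\bar\Xi$ has Frobenius norm at most $\|\bar\Xi\|$.

Fix a balanced point and define

$$E=\bar L^*-X\Pi_H,\qquad z=r+Q[H]+\sum_{e\in\Gamma}\varphi(E_e),\qquad\rho=z+\tau b.$$

The main task is to show $z\lesssim r$. By (B2), and because $r\le z$,

$$\operatorname{Tr}P=\operatorname{Tr}Q\le8\rho,\qquad\tau\rho/\kappa\le z/a.\tag{8}$$

On $\Gamma$ we have $\bar Y-X=E+\bar\Xi$. Also,

$$\varphi(y+y')\le2\varphi(y)+2y'^2/p.\tag{9}$$

By (B2) and (9), a row contributes at most $17\kappa$ to the sum over $\Gamma$ in $z$. An inlier column contributes at most $17\tau$ to $z$, including its share of $Q[H]$.

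**Step 1: splitting the error.** Write $X=X_1+X_0$, where $X_1$ carries the singular values above 1. The projector onto the range of $X_1$ is at most $2P$. Also $|X_0^\top|\preceq2P$ and $|X_0|\preceq2Q$.

Put $F=\bar L^*-X_1\Pi_H$ and $S=X_0\Pi_H$, so that $E=F-S$. Then $\operatorname{rk}F\le17\rho$. The range of $F$ lies in the sum of the ranges of $X_1$ and $\bar L^*$. Its projector $U$ therefore satisfies

$$U[I]\le r+16\kappa|I|\qquad\text{for every set }I\text{ of rows}.\tag{10}$$

Factor $S=AB^\top$ with $AA^\top=|X_0^\top|$ and $B=\Pi_H|X_0|^{1/2}$. Then

$$(AA^\top)[i]\le16\kappa,\quad(BB^\top)[j]\le16\tau,\quad\|A\|\le1,\quad\|A\|_F^2\le16\rho,\quad\|B\|_F^2\le2z.$$

With (1) and (8), this gives

$$\chi(S)\lesssim\kappa z,\qquad\|S\|_\infty\le16\sqrt{\kappa\tau},\qquad\|S\|_F^2\le2z,\qquad\|S\|_*\lesssim\sqrt{\rho z}.\tag{11}$$

These bounds remain true if rows and columns of $S$ are shrunk.

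**Step 2: choosing the exceptional slices.** Apply Lemma 2 to $U$ with $\omega=32\kappa$ and $x_i=0$. Call the resulting weights $w$ and the set $I_0$. By (10), $|I_0|\le r/(32\kappa)+|I_0|/2$. Hence

$$\kappa|I_0|\le r/16,\qquad P[I_0]\le r/2.\tag{12}$$

It is essential that (12) involves $r$ and not the much larger $\rho$.

Apply Lemma 2 again to the projector onto the range of $F^\top$, with $\omega=32\kappa$ and $x_j=\|D_wF\Pi_j\|_F^2/(a\tau)$. Call the weights $w'$ and the set $J_0$. Write $F'=D_wFD_{w'}$, and define $S'$ and $E'$ likewise.

All leverages of $F'$ are at most $32\kappa$, and each of its columns has squared norm at most $a\tau$. Writing $F'$ as its range projector times $F'$, we get $\|F'\|_\infty^2\le32a\kappa\tau$ from (1). For large $a$, it follows from (11), Lemma 2 and (8) that

$$\|E'\|_\infty\le h/2,\qquad\tau|J_0|\le(z+\|F'\|_F^2)/a.\tag{13}$$

**Step 3: from observed entries to all entries.** The tensor $E'$ is supported on $H$, and $|E'_e|\le\min(|E_e|,h)$. By Assumption 1(II) and (7),

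$$\|\mathcal P_{\Omega_0}E'\|_F^2/p\le\sum_{e\in\Gamma}\varphi(E_e)+sh^2/p\le z.$$

Lemma 3, (7) and (11) now give $\|E'\|_F^2\le8z+\frac14(\|F'\|_F^2+z)$. Since $\|F'\|_F^2\le2\|E'\|_F^2+4z$, both $\|E'\|_F^2$ and $\|F'\|_F^2$ are $\lesssim z$.

Let $I_1=I_0^c$ and $J_1=H\setminus J_0$. Put $E_1=\Pi_{I_1}E\Pi_{J_1}$, which equals $\Pi_{I_1}E'\Pi_{J_1}$. Using (11), (13) and $\operatorname{rk}F'\le17\rho$, we get

$$\|E_1\|_F^2\lesssim z,\qquad\|E_1\|_*\lesssim\sqrt{\rho z},\qquad\|E_1\|_\infty\le h/2,\qquad\tau|J_0|\lesssim z/a.\tag{14}$$

**Step 4: a lower bound on $\langle G,E_1\rangle$.** Let $\Gamma_1$ be the part of $\Gamma$ in rows $I_1$ and columns $J_1$. There $|E_e+\bar\Xi_e|\le h$, so $G_e=(E_e+\bar\Xi_e)/p$. On $\Theta$ we have $|G_e-\bar\Xi_e/p|\le3h/(2p)$. Therefore

$$\sum_{e\in\Gamma_1}\varphi(E_e)\le\langle G,E_1\rangle+\frac{\|\bar\Xi\|\|E_1\|_*}p+\frac{sh^2}p\le\langle G,E_1\rangle+\frac{Cz}{\sqrt a}+r.\tag{15}$$

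The last inequality uses $\tau\rho/p\le\tau\rho/\kappa\le z/a$.

**Step 5: an upper bound from stationarity.** Let $R$ be the spectral projector of $\Pi_{I_0}P\Pi_{I_0}$ for the eigenvalues above $1/2$. By (12), $\operatorname{Tr}R\le r$. Let $\Pi$ project onto

$$\{x:\ \Pi_{J_1}x=x,\ \ \bar L^*x=0,\ \ RXx=0\},$$

and put $\Pi'=\Pi_{J_1}-\Pi$. Then $\Pi'$ is a projector with $\operatorname{Tr}\Pi'\le2r$. Since $\bar L^*\Pi=0$,

$$X\Pi=Z-E_1\Pi,\qquad\text{where }Z=\Pi_{I_0}X\Pi.$$

We first bound $Z$. The identity $X=K+PX$ gives

$$Z=\Pi_{I_0}K\Pi+\Pi_{I_0}P\Pi_{I_0}Z-\Pi_{I_0}PE_1\Pi.$$

Because $RZ=0$, the middle term has nuclear norm at most $\|Z\|_*/2$. We can write $K=P^{1/2}OQ^{1/2}$ with $\|O\|\le1$, so the first term has nuclear norm at most $\sqrt{P[I_0]\,Q[H]}$. The third has nuclear norm at most $\sqrt{P[I_0]}\,\|E_1\|_F$. By (12) and (14), $\|Z\|_*\lesssim\sqrt{rz}$.

Now (B1) and $Q\preceq\mathrm{Id}$ give

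$$Q[J_1]=\operatorname{Tr}(Q\Pi')+\langle G^*,X\Pi\rangle\le2r+\langle G^*,Z\rangle+\langle G^*,E_1\Pi'\rangle-\langle G^*,E_1\rangle.$$

Use $\|G^*\|\le1$, $\|E_1\Pi'\|_*\le\sqrt{2r}\,\|E_1\|_F$ and $\|G-G^*\|_F\le\sqrt r$. We obtain

$$Q[J_1]+\langle G,E_1\rangle\le C\sqrt{rz}.\tag{16}$$

**Step 6: closing the estimate.** Add (15) and (16), and restore the contributions of $I_0$ and $J_0$. By (12) and (14),

$$z\le r+17\kappa|I_0|+17\tau|J_0|+Q[J_1]+\sum_{e\in\Gamma_1}\varphi(E_e)\le C\sqrt{rz}+Cz/\sqrt a.$$

For large $a$ this yields $z\lesssim r$.

**Step 7: counting the lost slices.** By (12) and (14), $|I_0|+|J_0|\lesssim k$. It remains to count the slices whose weight $u_i$ or $v_j$ is below 1.

Such an inlier column has load at least $\tau/8$. In the bound (9) on this load, the noise accounts for at most $\tau/32$. The other contributions, summed over all inlier columns, are at most $2z+sh^2/p\lesssim r$. So there are $\lesssim r/\tau=k$ such columns.

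Such a row has load at least $\kappa/8$, of which the noise again accounts for at most $\tau/32$. The other contributions, summed over all rows, are at most $\operatorname{Tr}P+2z+sh^2/p+8\tau b\lesssim\rho$. By (8), there are $\lesssim\rho/\kappa\le z/(a\tau)\lesssim k$ such rows.

Delete these slices from $I_1$ and $J_1$ to obtain $I$ and $J$. On the remaining block, $L^*-\hat L=\lambda E_1$. Its Frobenius norm is $\lesssim\lambda\sqrt r=\varepsilon$. ∎

### 5.5. Proof of Corollary 1

Take $k$ from (4). If $k>d$, clipping alone gives (5). Suppose $k\le d$, so that $pdd_3\ge\ell$.

Given $\Omega_0$, the noise is a matrix Gaussian series in the tensors $\mathbf 1_e$. Since $\mathbf 1_e\mathbf 1_e^\top=\Pi_i$ and $\mathbf 1_e^\top\mathbf 1_e=\Pi_j$, its variance parameter $\nu$ is $\sigma^2$ times the largest number of inlier samples in a slice. We use the bound $\mathbb P(\|\Xi\|\ge y)\le\tilde d\exp(-y^2/(2\nu))$ from [17], together with scalar Chernoff bounds. With probability at least $1-C/\tilde d$, they give $\|\Xi\|^2\lesssim\sigma^2\ell pdd_3$ and $\|\Xi\|_\infty^2\lesssim\sigma^2\ell$.

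Hence $\varepsilon^2=C(\sigma\vee\alpha)^2\ell kdd_3$ satisfies (3). After clipping, each lost slice contributes at most $4\alpha^2dd_3$ to the squared error. The total is $\lesssim\varepsilon^2$, which gives (5). ∎

### 5.6. Proof of Theorem 2

We give one construction for $b$ and one for $s$, and use whichever gives the larger bound. If $s=0$ we use the first.

**Outlier slices.** Let $t=\lfloor1/(2p)\rfloor\ge1/(4p)$. Let $q\ge1$ be the largest integer with $rtq\le n$ and $rt\binom q2\le b$, and put $n_0=rtq$. By maximality, either $2n_0>n$ or $n_0^2>rtb$. Since also $n_0\ge rt$,

$$n_0\gtrsim\min\big\{n,\ r/p+\sqrt{rb/p}\big\}.$$

Let $\pi$ be the law of a Bernoulli($p$) subset of $t$ columns. As $\pi(\emptyset)=(1-p)^t\ge1/2$, the measure $\pi'=2\pi-\delta_\emptyset$ is a probability law. Make $r$ independent copies of the following construction, on disjoint columns.

1. Take the complete graph on $q+1$ vertices. Give each edge its own $t$ columns. Give each vertex $g$ an independent uniform array $V_g\in\{\pm\alpha\}^{d_1\times d_3}$.
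2. Treat each edge $gg'$ and each $x\in[d_1]\times[d_3]$ independently. If $V_g(x)\ne V_{g'}(x)$, no column of the edge is observed at $x$. Otherwise a $\pi'$-distributed subset of them is observed at $x$ and shows the common value.
3. Independently of all this, choose a uniform vertex $g^*$. The columns on the edges at $g^*$ are inliers, each with true value $V_{g^*}$. The columns on the other edges are outliers.

This uses $n_0$ inlier columns and $rt\binom q2\le b$ outlier columns, at most $d_2$ in all. Any remaining columns are zero inliers sampled at rate $p$. The signal has at most $r$ distinct nonzero columns, so its tubal rank is at most $r$.

We check that this is a valid instance. Given $g^*$ and $V_{g^*}$, the events $V_{g'}(x)=V_{g^*}(x)$ are independent fair coins over $g'\ne g^*$ and $x$. So the patterns on the inlier edges are independent, each with law $(\delta_\emptyset+\pi')/2=\pi$. The inliers are thus sampled exactly as Bernoulli($p$), independently of $(H,L^*)$. An adversary who sees this sample can draw the outliers from their conditional law.

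The data, and hence $\hat L$, are independent of the vertices $g^*$, even given all the arrays $V_g$. Consider an entry in a column of the edge $gg'$, at a position where $V_g$ and $V_{g'}$ differ. The estimate there is at distance at least $\alpha$ from the value of one endpoint. That endpoint is $g^*$ with probability $1/(q+1)$.

Let $W$ count the entries of the $n_0$ nonzero inlier columns whose error is at least $\alpha$. Then

$$\mathbb EW\ge r\binom{q+1}2\,t\cdot\frac{d_1d_3}2\cdot\frac1{q+1}=\frac{n_0d_1d_3}4.$$

Since $W\le n_0d_1d_3$, we have $W\ge n_0d_1d_3/8$ with probability at least $1/7$. This gives the bound on the squared error. A column contains at most $d_1d_3$ of these entries, and a row contains at most $n_0d_3\le d_1d_3$. So covering them takes at least $n_0/8$ slices.

**Entrywise errors.** Now let $t=\min\{\lfloor\sqrt{s/(2pr)}\rfloor,\lfloor n/r\rfloor\}$. If $t=0$, then $\sqrt{rs/p}\le r/p$, and the first construction suffices.

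Otherwise place $r$ diagonal $t\times t$ blocks in the first frontal slice of $L^*$. Fill them with $\zeta\alpha$, for one uniform sign $\zeta$, and set all other entries to zero. The expected number of observed nonzero entries is $prt^2\le s/2$. So with probability at least $1/2$ the adversary can replace all of them by zero, and the data then reveal nothing about $\zeta$.

On this event, with conditional probability at least $1/2$, at least half of the $rt$ diagonal entries have error at least $\alpha$. These entries lie in distinct rows and columns. Finally, $rt\gtrsim\min\{n,\sqrt{rs/p}\}$. ∎

## 6. CONCLUSION

Up to logarithmic factors, $b$ adversarial slices cost a low-tubal-rank tensor $r/p+\sqrt{rb/p}$ of its own slices. The rest can be recovered in polynomial time with no incoherence condition.

Three questions remain open. We do not know the right power of the logarithm. We do not know whether the term $(rbs/p)^{1/3}$ is needed when both kinds of corruption are numerous. Finally, the lower bound uses outliers that depend on the sampling pattern, so it does not settle the rate for outliers fixed in advance.
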